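# One Layer or None: A Dichotomy for Probabilistic Logic Reasoning with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Logic Network (MLN) assigns a posterior probability to every missing fact of a knowledge graph, and graph neural networks (GNNs) have been proposed for computing it. In this paper, we determine the rule sets for which this can be done exactly. The result covers all MLNs with quantifier-free formulae and finite weights under open-world evidence, with any arity and any number of variables. A finite test divides them into two classes. In the first, inference takes polynomial time, and over unary and binary predicates the posterior is determined by one round of message passing, a global readout and the facts on the queried pair. In the second, inference is #P-hard and, unconditionally, requires Weisfeiler–Leman order $n^{\Omega(1)}$ on $n$ entities. There is no intermediate case.

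## 1 Introduction

Knowledge graphs are incomplete, and logic rules are a natural way to fill their gaps. Markov Logic Networks (Richardson & Domingos, 2006) turn weighted rules into a posterior over the missing facts. Computing this posterior is hard in general. An application has one fixed rule set, however, and needs to know whether inference is hard for that one.

Graph neural networks offer a cheap way to perform inference. Zhang et al. (2020) introduced ExpressGNN, an inference network that runs on the knowledge graph itself. They showed that two queries have equal posteriors in *all* MLNs exactly when they are isomorphic, and concluded that a vanilla GNN must be replaced by a more powerful one or supplemented with tunable embeddings. This leaves open what a *given* MLN requires. One might expect deeper or higher-order networks to handle more and more rule sets.

In this paper, we show that they do not, and that the boundary of GNN expressiveness is also the boundary of tractable inference. We define *hierarchical* MLNs and prove the following:

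- *Efficient inference:* Every hierarchical MLN has exact polynomial-time inference under arbitrary evidence.
- *Shallow networks:* Over unary and binary predicates, its posteriors need only one round of message passing and a readout.
- *Hardness:* Inference is #P-hard for every other MLN, at its given weights.
- *No gain from higher order:* For every other MLN, no GNN of bounded order represents the posteriors, whatever its depth and width.

## 2 Related Work

**Lifted inference.** Without evidence, two-variable MLNs are tractable (Van den Broeck, 2011). Evidence on binary predicates makes some of them #P-hard (Van den Broeck & Davis, 2012). Tractability returns for evidence of bounded Boolean rank (Van den Broeck & Darwiche, 2013) or bounded treewidth (Kůla et al., 2025). These results restrict the evidence. We leave it unrestricted and classify the MLNs, which to our knowledge has not been done.

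**Probabilistic databases.** The closest results are the dichotomy for unions of conjunctive queries (Dalvi & Suciu, 2007; 2012), its strengthening to probabilities in $\{0,\frac12,1\}$ (Kenig & Suciu, 2021), and a dichotomy for a class of two-variable clauses with negation (Gribkoff et al., 2014). They do not classify MLNs. Encoding an MLN introduces an auxiliary tuple for each ground formula, and their hardness proofs may vary its probability, which evidence cannot do. For example, $\mathtt{S}(x)\wedge\mathtt{S}(y)$ is an easy MLN, but with a separate weight for each grounding it is a general Ising model. We borrow from this literature the ideas of hierarchy and inversion and the reduction to two variables by naming constants. Convolving distributions of counts follows Ré & Suciu (2009).

**Graph neural networks.** Standard and higher-order GNNs are bounded by the Weisfeiler–Leman hierarchy (Morris et al., 2019; Maron et al., 2019; Geerts & Reutter, 2022). Our lower bound uses the graphs of Cai et al. (1992), in the form that Dawar & Wilsenach (2020) devised for perfect matchings.

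**Counting complexity.** We use homomorphism expansions (Lovász, 1967; Curticapean et al., 2017), interpolation along paths (Vadhan, 2001), holographic changes of basis (Valiant, 2008), and Wronskian bounds on real zeros (Pólya, 1922; Koiran et al., 2015). The claim in Appendix B.3 is related to the separability of positive binary distributions (Geiger & Heckerman, 1990).

## 3 Preliminary

**Knowledge graph.** Fix finitely many predicates of arity at most $\rho$, where $\rho\ge2$. A ground predicate is called an *atom*. A knowledge graph $\mathcal K$ has a finite set of entities and gives each atom one of three statuses: observed true, observed false, or latent. A *world* is an entity set with a set of true atoms. A *completion* of $\mathcal K$ is a world on its entities that agrees with the observations. We write $X_{\mathcal K}$ for the completion in which all latent atoms are false.

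**Markov Logic Networks.** An MLN is a finite set of quantifier-free, function-free formulae $\varphi$ with weights $w_\varphi\in\mathbb R$. Equality and constants are allowed. Let $K_*$ be the set of constants named in the formulae, which belong to every entity set. Let $r$ bound the number of variables in a formula. The *score* of a world is

$$H(X)=\sum_\varphi w_\varphi\cdot\#\{\text{groundings of }\varphi\text{ true in }X\}.$$

The posterior gives each completion a probability proportional to $e^{H(X)}$. Summing over completions, we have

$$Z(\mathcal K):=\sum_X e^{H(X)-H(X_{\mathcal K})},\qquad \Pr(a=0\mid\mathcal K)=\frac{Z(\mathcal K^{a=0})}{Z(\mathcal K)},\tag{1}$$

where $\mathcal K^{a=0}$ observes the latent atom $a$ to be false. *Inference* is the problem of computing this probability from $(\mathcal K,a)$, with the MLN fixed. Statements about computational complexity assume that every $e^{w_\varphi}$ is rational. All other statements hold for arbitrary real weights.

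**Order of a network.** View $(\mathcal K,a)$ as a structure with relations for the true and false observations, in which the constants and the arguments of $a$ are individually marked. We write $(\mathcal K,a)\equiv_k(\mathcal K',a')$ if the queries have the same predicate and the structures satisfy the same sentences of $k$-variable counting logic. Equivalently, Duplicator wins the bijective $k$-pebble game (Hella, 1996). A network has *order $k$* if its output is invariant under $\equiv_k$. Each GNN architecture cited above has a fixed order, independent of depth and width.

## 4 Hierarchical Markov Logic Networks

### 4.1 The score as a polynomial in pattern counts

A *context* $\kappa=(K,\alpha)$ consists of a finite entity set $K\supseteq K_*$ and a set $\alpha$ of atoms over $K$. A world is *in* $\kappa$ if it contains $K$ and its true atoms over $K$ are exactly $\alpha$. The *support* of an atom is its set of arguments outside $K$.

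A *pattern* is a nonempty finite set of atoms with nonempty supports, up to renaming of entities outside $K$. Those entities are its *vertices*. A pattern is *connected* if its supports form a connected hypergraph. A *homomorphism* from $P$ to $X$ sends vertices to entities outside $K$, is injective on each support, and sends atoms of $P$ to atoms of $X$. Its image is a *quotient* of $P$.

For connected patterns $P_1,\dots,P_m$, the *count vector* of $X$ is

$$t(X)=\bigl(n,\hom(P_1,X),\dots,\hom(P_m,X)\bigr),$$

where $n$ is the number of entities outside $K$. Let $X\sqcup Y$ be the union of copies of $X$ and $Y$ that share only $K$. Then $t(X\sqcup Y)=t(X)+t(Y)$.

**Lemma 1.** *Fix a context $\kappa$.*

1. *For any distinct connected patterns $P_1,\dots,P_m$, there are $m+1$ worlds in $\kappa$ with linearly independent count vectors. A polynomial that vanishes on all count vectors is zero.*
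2. *There is a unique polynomial $F_\kappa$ in $n$ and the connected pattern counts with $H(X)=F_\kappa(t(X))$ for all worlds in $\kappa$. Its patterns have at most $r$ vertices, and its coefficients are integer combinations of the weights.*

*Proof.* The injective counts $\operatorname{inj}(P,\cdot)$ are linearly independent, as one sees by evaluating a supposed relation at its pattern with the fewest atoms. Moreover, $\hom(P,\cdot)$ equals $\operatorname{inj}(P,\cdot)$ plus injective counts of quotients with fewer vertices. So homomorphism counts are also independent, and injective counts are integer combinations of them. The world with one entity outside $K$ and no true atom outside $\alpha$ shows that $n$ is independent of them. Disjoint unions realize all nonnegative integer combinations of count vectors, which proves (1).

For (2), split the groundings by which variables equal each other or elements of $K$. Write each resulting formula as a multilinear polynomial in its atoms. Every term sums to a falling factorial in $n$ times an injective count (or times 1). Convert to homomorphism counts, which multiply over connected components. Uniqueness follows from (1). ∎

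A connected pattern is *relevant* in $\kappa$ if its count occurs in $F_\kappa$.

### 4.2 Ownership

**Example.** The rule $\mathtt{advisedBy}(p,s)\Rightarrow\mathtt{student}(s)$ has the relevant patterns $\{\mathtt{advisedBy}(p,s)\}$ and $\{\mathtt{advisedBy}(p,s),\mathtt{student}(s)\}$. If each advising atom is assigned to its second argument, every pattern is confined to the atoms of one entity. Now add $\mathtt{advisedBy}(p,s)\Rightarrow\mathtt{professor}(p)$. Both arguments claim the same atom, and influence can travel through the graph.

**Definition 4.1.** An *ownership rule* in a context assigns to each atom with nonempty support a nonempty subset of that support, called its *owner*. The assignment must commute with renaming entities outside $K$. The context is *separable* if, under some ownership rule, the atoms of each relevant pattern all have the same owner. An MLN is *hierarchical* if every context with $|K\setminus K_*|\le\rho-2$ is separable.

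This is a finite test, since there are finitely many such contexts and rules up to renaming. The weights enter only through the vanishing of finitely many integer linear forms. For unary and binary predicates without constants, only the empty context is tested: each binary predicate is given to its subject, to its object, or to the pair.

## 5 Expressive Power of GNNs for a Fixed MLN

For a tuple $\bar c$ of distinct entities outside $K_*$, let $e(\bar c)$ list, by position, the statuses of the atoms whose arguments outside $K_*$ are exactly the entries of $\bar c$. Define embeddings by $\mu(\bar c)=e(\bar c)$ when $|\bar c|=\rho$, and otherwise by

$$\mu(\bar c)=\bigl(e(\bar c),\ \{\!\{\mu(\bar cd):d\notin\bar c\cup K_*\}\!\}\bigr).$$

When $\rho=2$, $\mu(c)$ is the result of one message-passing round with injective aggregation, and $\mu(\emptyset)$ is a global readout.

**Theorem 2.** *Fix an MLN.*

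**(a)** *If it is hierarchical, inference takes polynomial time. The posterior of a latent atom is a fixed function of its form (predicate, constants and repeated arguments) and of the embeddings $\mu(\bar c)$ of the tuples drawn from its arguments, including the empty tuple.*

**(b)** *If it is not hierarchical, inference is #P-hard under polynomial-time Turing reductions. Moreover, there is a constant $C$ such that for every $k\ge2$ there are queries $(\mathcal K,a)\equiv_k(\mathcal K',a')$, on at most $k^C$ entities, with different posteriors.*

The proof is in Appendices A and B. Since the embeddings $\mu$ have order $\rho$, an MLN is represented exactly by a network of some fixed order if and only if it is hierarchical. Unless $\mathrm{FP}=\#\mathrm P$, these are also exactly the MLNs with polynomial-time inference.

For $\rho=2$, part (a) reads

$$\Pr(\mathtt R(c,c')=1\mid\mathcal K)=g_{\mathtt R}\bigl(\mu(c),\mu(c'),e(c,c'),\mu(\emptyset)\bigr).$$

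Compared with ExpressGNN, the decoder receives the facts on the pair and a readout, and no tunable embeddings. This is a statement about the information needed, and we do not bound the size of a neural decoder. In case (b), tunable embeddings escape the bound on the order, but the #P-hardness still applies to any procedure that trains and evaluates them to obtain exact posteriors.

**Table 1.** Each row is a complete MLN with arbitrary nonzero weights. Several of the rules come from the benchmarks of Zhang et al. (2020).

| Formulae | Hierarchical |
|---|---|
| $\mathtt{Husband}(x,y)\Rightarrow\mathtt{Wife}(y,x)$; $\ \mathtt{Son}(y,x)\Rightarrow\mathtt{Father}(x,y)\vee\mathtt{Mother}(x,y)$ | yes |
| $\mathtt{Father}(x,z)\wedge\mathtt{Mother}(y,z)\Rightarrow\mathtt{Husband}(x,y)$ | no |
| $\mathtt A(p,s)\Rightarrow\mathtt{student}(s)$; $\ \mathtt A(p,s)\wedge\mathtt A(p',s)\Rightarrow p=p'$ | yes |
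| $\mathtt A(p,s)\Rightarrow\mathtt{student}(s)$; $\ \mathtt A(p,s)\Rightarrow\mathtt{professor}(p)$ | no |
| $\mathtt S(x)\wedge\mathtt L(y,z)$ | yes |
| $\mathtt S(x)\wedge\mathtt L(y,z)\wedge x\ne y\wedge x\ne z$ | no |
| $\mathtt U(x)\wedge\mathtt A(x,y,z)\wedge\mathtt S(x,y)$; $\ \neg\mathtt U(x)\wedge\mathtt A(x,y,z)\wedge\mathtt T(x,z)$ | yes |
| $\mathtt A(x,y,z)\wedge\mathtt S(x,y)$; $\ \mathtt A(x,y,z)\wedge\mathtt T(x,z)$ | no |

The difference between the posteriors in part (b) may be small. For the standard example of Markov logic, it can be made almost maximal (Appendix C).

**Corollary 3.** *Consider $\mathtt{Smoke}(x)\wedge\mathtt{Friend}(x,y)\Rightarrow\mathtt{Smoke}(y)$ with any nonzero weight. For every $k$ and $\varepsilon>0$, there are two $\equiv_k$-equivalent queries, one with posterior below $\varepsilon$ and one with posterior above $1-\varepsilon$.*

## 6 Conclusion

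This paper classifies exact open-world inference for all quantifier-free MLNs with finite weights. One finite condition governs both the computational complexity and the expressive power needed by an inference network. The classification does not cover infinite weights, quantifiers, predicates required to be fully observed, or approximation in general. The hard instances use many negative observations, so sparse evidence also remains a separate question.

## References

- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.
- P. Dagum, M. Luby. Approximating the permanent of graphs with large factors. *Theoretical Computer Science*, 1992.
- N. Dalvi, D. Suciu. The dichotomy of conjunctive queries on probabilistic structures. *PODS*, 2007.
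- N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *JACM*, 2012.
- A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020. arXiv:2002.06451.
- F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.
- D. Geiger, D. Heckerman. Separable and transitive graphoids. *UAI*, 1990.
- E. Gribkoff, G. Van den Broeck, D. Suciu. Understanding the complexity of lifted inference and asymmetric weighted model counting. *UAI*, 2014.
- L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.
- B. Kenig, D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. *PODS*, 2021.
- P. Koiran, N. Portier, S. Tavenas. A Wronskian approach to the real τ-conjecture. *Journal of Symbolic Computation*, 2015.
- V. Kůla, Q. Kuang, Y. Wang, Y. Wang, O. Kuželka. Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174, 2025.
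- L. Lovász. Operations with structures. *Acta Mathematica Hungarica*, 1967.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
- C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
- G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the AMS*, 1922.
- C. Ré, D. Suciu. The trichotomy of HAVING queries on a probabilistic database. *VLDB Journal*, 2009.
- M. Richardson, P. Domingos. Markov logic networks. *Machine Learning*, 2006.
- S. Vadhan. The complexity of counting in sparse, regular, and planar graphs. *SIAM Journal on Computing*, 2001.
- L. Valiant. Holographic algorithms. *SIAM Journal on Computing*, 2008.
- G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.
- G. Van den Broeck, A. Darwiche. On the complexity and approximation of binary evidence in lifted inference. *NIPS*, 2013.
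- G. Van den Broeck, J. Davis. Conditioning in first-order knowledge compilation and lifted probabilistic inference. *AAAI*, 2012.
- Y. Zhang, X. Chen, Y. Yang, A. Ramamurthy, B. Li, Y. Qi, L. Song. Efficient probabilistic logic reasoning with graph neural networks. *ICLR*, 2020.

# Appendix

## A Proof of Theorem 2(a)

For a context $\kappa$ with relevant patterns $P_1,\dots,P_m$, let $L_\kappa$ be the group of vectors $v\in\mathbb Z^m$ such that $F_\kappa(n,s+v)=F_\kappa(n,s)$ identically. The *state* of a set $X$ of atoms with nonempty supports is

$$[X]_\kappa=(\hom(P_j,X))_j \bmod L_\kappa.$$

The state and $n$ determine the score of $\alpha\cup X$. On $n$ entities there are polynomially many states.

**Changing context.** Let $\beta$ be a set of atoms with support $U$, and let $\kappa'=(K\cup U,\alpha\cup\beta)$. We show that

$$[X]_{\kappa'}=[X']_{\kappa'}\quad\Longrightarrow\quad[\beta\cup X]_\kappa=[\beta\cup X']_\kappa.\tag{2}$$

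Place the worlds $\alpha\cup\beta\cup X$ and $\alpha\cup\beta\cup X'$ on the same entity set. Add to both, on fresh entities, an arbitrary world $Y$ in $\kappa$. Their $\kappa'$-states remain equal, so their scores are equal. Hence $F_\kappa(t+t(Y))=F_\kappa(t'+t(Y))$ for all $Y$, where $t,t'$ are their count vectors in $\kappa$. By Lemma 1 this is a polynomial identity, which gives (2).

**The algorithm.** The procedure $\mathrm{Table}(\kappa,\mathcal A)$ takes a set $\mathcal A$ of atoms with nonempty supports, each of which mentions every entity of $K\setminus K_*$. For each state, it returns the number of subsets of $\mathcal A$ that have this state and agree with the evidence on $\mathcal A$, together with one such subset. The case $\mathcal A=\emptyset$ is trivial. Otherwise:

1. Partition $\mathcal A$ into parts $\mathcal A_U$ by owner $U$. If $|K\setminus K_*|\le\rho-2$, use the rule from Definition 4.1. Otherwise all supports in $\mathcal A$ are singletons, and they serve as owners.
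2. For each $U$, enumerate the admissible assignments $\beta$ to the boundedly many atoms of $\mathcal A_U$ whose support is exactly $U$. For each $\beta$, call $\mathrm{Table}$ in the context $\kappa'$ on the other atoms of $\mathcal A_U$.
3. Convert the returned states to $\kappa$-states by evaluating the stored subsets, which is valid by (2). Sum over $\beta$ to obtain a table $T_U$.
4. Return the convolution of the tables $T_U$.

Homomorphisms are injective on supports, so they preserve owners. The image of a relevant pattern therefore lies in a single part $\mathcal A_U$. States thus add over the parts, and step 4 is correct.

The recursion has depth at most $\rho$ and polynomial branching, and all tables have polynomial size. Only finitely many groups $L_\kappa$ occur, so equality of states is a fixed linear test. Running the procedure for each admissible assignment to the atoms over $K_*$ gives $\sum_Xe^{H(X)}$ in polynomial time. Equation (1) then gives the posterior.

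**Dependence on embeddings.** Let $\bar c$ list $K\setminus K_*$ in the order in which the recursion added these entities. We show by induction that, given the sizes of the earlier owners and the earlier assignments $\beta$, the table is a function of $\mu(\bar c)$.

Membership in $\mathcal A$ depends only on the form of an atom relative to $\bar c$. If $\bar u$ enumerates $U$, step 2 reads only the evidence $e(\bar c\bar u)$. By induction and (2), $T_U$ is a function of $\mu(\bar c\bar u)$. The embedding $\mu(\bar c)$ determines the multiset of these embeddings, in which each $U$ is represented $|U|!$ times. It therefore determines the convolution.

So $\mu(\emptyset)$ determines $\sum_Xe^{H(X)}$. Observing $a$ changes $\mu(\bar c)$ only for tuples drawn from the arguments of $a$. The new values can be computed from the old ones, longest tuples first. Equation (1) completes the proof. ∎

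## B Proof of Theorem 2(b)

We find an obstruction on two entities (B.1) and make the score linear in the pattern counts (B.2). We then realize a two-state model on graphs (B.3), which counts perfect matchings (B.4). Both lower bounds follow from this one reduction (B.5).

### B.1 Finding an inversion

An *inversion* in a context is a sequence $Q_1,\dots,Q_l$, $l\ge1$, of copies of relevant patterns on the vertex set $\{x,y\}$ such that:

- consecutive members share an atom with support $\{x,y\}$;
- $Q_1$ has an atom with support $\{x\}$, and $Q_l$ has an atom with support $\{y\}$.

A relevant pattern is *maximal* if it is not a quotient of a different relevant pattern. Every relevant pattern is a quotient of a maximal one.

**Lemma 4.** *If some context is not separable, then some context has an inversion.*

*Proof.* Work in a non-separable context $\kappa=(K,\alpha)$. The *root* of a pattern is the intersection of its supports. We first select two entities $x,y$ and some copies of maximal patterns.

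Suppose a maximal pattern has an empty root. Choose a vertex $x$ whose set of atoms is maximal under inclusion. By connectivity, an atom containing $x$ meets an atom not containing $x$, at some vertex $y$. By maximality, some atom contains $x$ but not $y$. Select this one pattern.

Suppose instead that all maximal patterns have nonempty roots. On an infinite entity set, link two atoms if they lie in a common copy of a maximal pattern. Assign to each atom the intersection of the supports in its linked component. If all these sets were nonempty, they would form an ownership rule that works for the maximal patterns, and hence for their quotients. So some component has empty intersection.

In this component, take a copy $M_0$ whose root $R$ has minimum size. There is a chain of copies $M_0,\dots,M_j$, consecutive ones sharing an atom, in which $M_j$ is the first whose root does not contain $R$. Choose $x\in R\setminus\operatorname{root}(M_j)$. By minimality we can also choose $y\in\operatorname{root}(M_j)\setminus R$. Let $i$ be the last index with $y\notin\operatorname{root}(M_i)$, and select $M_i,\dots,M_j$. Every atom in these copies contains $x$ or $y$, and atoms shared by consecutive copies contain both. Also, $M_i$ has an atom without $y$, and $M_j$ has one without $x$.

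In either case, let $D$ be the set of vertices of the selected copies other than $x,y$. Write each selected copy as $M=Q\cup B$, where $B$ consists of the atoms containing neither $x$ nor $y$. Consider the contexts $\kappa_\beta=(K\cup D,\alpha\cup\beta)$ for $\beta\subseteq B$. It suffices to show that $Q$ is relevant in one of them. Indeed, in the first case there is only one copy, and in the second case $B=\emptyset$ for every copy.

Let $P_1,\dots,P_m$ be the relevant patterns of $\kappa$. Expand each $\hom(P_j,\cdot)$ according to the partial map $\theta$ that records the vertices sent into $D$. Substituting these expansions into $F_\kappa$ gives $F_{\kappa_\beta}$, by uniqueness. The empty map contributes the count $s_j$ of $P_j$ in the new context. For nonempty $\theta$, every remaining component mentions an entity of $D$, because $P_j$ is connected. Such a component is none of $P_1,\dots,P_m$.

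Set all variables to zero except $n$, the $s_j$, and the count $q$ of $Q$. If $M$ has only the vertices $x,y$, the result is a translate of $F_\kappa$, and $Q=M$ is relevant. Otherwise the $j$-th count becomes

$$s_j+\text{const}+c_j(\beta)\,q+O(q^2).$$

Here $c_j(\beta)$ counts the maps $\theta$ whose fully assigned atoms lie in $\beta$ and whose other atoms form a copy of $Q$. Differentiating at $q=0$ shows that $Q$ is relevant if $\sum_jc_j(\beta)\,\partial_jF_\kappa\not\equiv0$.

The alternating sum $\sum_{\beta\subseteq B}(-1)^{|B\setminus\beta|}c_j(\beta)$ counts those maps whose fully assigned atoms are exactly $B$. Such a map exhibits $M$ as a quotient of $P_j$. By maximality, the sum is positive for $P_j\cong M$ and zero for all other $j$. The alternating sum of the polynomials $\sum_jc_j(\beta)\partial_jF_\kappa$ is therefore nonzero, and so one of them is nonzero. ∎

From now on, fix a context $\kappa=(K,\alpha)$ with an inversion. Write $F=F_\kappa$, and let $P_1,\dots,P_m$ be its relevant patterns. All knowledge graphs below observe the atoms over $K$ according to $\alpha$.

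### B.2 Linearizing the score

Choose an integer point $t^*$ at which $\lambda_j:=\partial_jF(t^*)\ne0$ for all $j=1,\dots,m$. Each $\lambda_j$ is an integer combination of the weights. Put $H^\lambda(X)=\sum_j\lambda_j\hom(P_j,X)$, and define $Z^\lambda$ from $H^\lambda$ as in (1). In $\mathcal K\sqcup Y$, all atoms that involve the new entities are observed, and the true ones are those of $Y$.

**Lemma 5.** *We have $Z^\lambda(\mathcal K)=\sum_i\gamma_iZ(\mathcal K\sqcup Y_i)$ for polynomially many worlds $Y_i$ of polynomial size. The $Y_i$ and $\gamma_i$ depend only on $t^0=t(X_{\mathcal K})$ and are computable in polynomial time.*

*Proof.* A completion has count vector $t^0+s$ with $s\in\{0\}\times\{0,\dots,n^r\}^m$. Let $\nu(s)$ be the number of such completions. Call $s,s'$ equivalent if $F(t+s)-F(t+s')$ is constant in $t$. In that case $F$ is affine, with one fixed slope, on every line in the direction $s-s'$. Taking the line through $t^*$ shows that the constant is $\lambda\cdot(s-s')$.

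Let $s_1,\dots,s_N$ represent the classes, and put $A_i=\sum_{s\sim s_i}\nu(s)e^{\lambda\cdot(s-s_i)}$. Then

$$Z^\lambda(\mathcal K)=\sum_iA_ie^{\lambda\cdot s_i},\qquad e^{F(t^0+t(Y))}Z(\mathcal K\sqcup Y)=\sum_iA_ie^{F(t^0+s_i+t(Y))}.$$

It remains to recover the $A_i$ from equations of the second kind.

Form $Y$ from $u_0,\dots,u_m$ copies of the worlds in Lemma 1. The exponents become polynomials $G_i(u)$ of degree at most $\delta=\deg F$, with pairwise nonconstant differences. The product of the leading forms of these differences has degree at most $\delta N^2$. It is therefore nonzero at some $u\in\{0,\dots,\delta N^2\}^{m+1}$.

The univariate polynomials $g_i(\tau)=G_i(\tau u)$ still have nonconstant differences. So the analytic functions $e^{g_i}$ have distinct growth rates and are linearly independent. The Wronskian of the first $j$ of them is thus $e^{g_1+\dots+g_j}$ times a nonzero polynomial of degree at most $\delta j^2$. Together these Wronskians have at most $\delta N^3$ real zeros.

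We use the following form of Rolle's theorem (Pólya, 1922). If the $N$ initial Wronskians of $N$ smooth functions have no zero on an interval, then every nontrivial linear combination has at most $N-1$ zeros there. It follows that a nontrivial combination of the $e^{g_i}$ has fewer than $N(\delta N^3+1)$ real zeros. Hence the equations for $\tau=1,\dots,N(\delta N^3+1)$ have full column rank.

All exponents are integer combinations of the weights with polynomially bounded coefficients. The equivalence tests and the linear algebra therefore take polynomial time. ∎

### B.3 Realizing a two-state model

Call a positive sequence $f(0),\dots,f(5)$ *curved* if the ratios $f(k+1)/f(k)$ are strictly monotone. Its matrix

$$[f]=\begin{pmatrix}f(0)&f(1)\\f(1)&f(2)\end{pmatrix}$$

is then nonsingular. A sum of two positive geometric sequences with different ratios is curved.

Let $\Gamma$ be a graph with *offsets* $o(v)\in\{0,1\}$ such that $\deg v+o(v)\le5$. For a symmetric $2\times2$ matrix $W$, sum over all assignments of bits to half-edges to define

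$$\operatorname{Hol}(\Gamma)=\sum_b\ \prod_{e=uv}W(b_{u,e},b_{v,e})\ \prod_vf\Bigl(o(v)+\sum_{e\ni v}b_{v,e}\Bigr).$$

**Lemma 6.** *There are a curved $f$ and a nonnegative, symmetric, nonsingular $W$ with the following property. For every $\Gamma$ whose girth exceeds a fixed constant, there is a knowledge graph $\mathcal K_\Gamma$ with $Z^\lambda(\mathcal K_\Gamma)=c_\Gamma\operatorname{Hol}(\Gamma)$.*

*It is built from one fixed symmetric gadget for each edge and one gadget for each vertex, depending only on its degree and offset. The factor $c_\Gamma$ is a product of positive constants, one for each gadget. All constants are rational if the $e^{w_\varphi}$ are.*

*Proof.* Grouping homomorphisms by their image gives $H^\lambda(X)=\sum_{M\subseteq X}h(M)$, where $h$ is invariant under renaming. Call $M$ a *monomial* if $h(M)\ne0$. Monomials are connected and have at most $r$ vertices. Every copy of a maximal pattern is a monomial, since no other pattern contributes to its coefficient. Atoms with nonempty support that are not mentioned below are observed false.

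**Case I: some monomial contains two atoms with disjoint supports.**

Measure distance in the graph that joins two entities when they lie in a common support. Choose a monomial $M$ and such atoms $a,b\in M$ so that the distance $d$ between their supports in $M$ is maximum. Subject to this, let $M$ have the fewest atoms. No proper subset of $M$ containing $a$ and $b$ is then a monomial.

Given a bipartite graph, take a copy of $M$ for each edge. Glue the copies along the support of $a$ at left vertices and along the support of $b$ at right vertices. Each vertex $u$ now carries a distinguished atom, a copy of $a$ or $b$. Let $\xi_u$ be its truth value, and keep all other atoms of the copies true.

Distinguished atoms of vertices at graph distance $j$ have supports at distance at least $jd$. By the choice of $d$, a monomial contains at most two of them, and then on adjacent vertices. Therefore

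$$H^\lambda=\text{const}+\sum_uh_u\xi_u+\sum_{uv}J_{uv}\xi_u\xi_v,$$

where each coefficient depends only on a neighborhood of bounded radius.

On the $\Delta$-regular tree, the coupling is a polynomial $J(\Delta)$ for $\Delta\ge1$. To see this, group the contributing monomials by the smallest subtree that carries them and the given edge. There are boundedly many shapes, and the number of subtrees of each shape is a polynomial in $\Delta$. Since $J(1)=h(M)\ne0$, we can fix $\Delta\ge5$ with $J=J(\Delta)\ne0$. Let $h_L,h_R$ be the fields on this tree.

Use the vertices of $\Gamma$ as left vertices, and subdivide each edge by a right vertex. The distinguished atoms of these vertices are latent. Attach trees so that all vertices within a large constant distance of them have degree $\Delta$. Observe the distinguished atoms of the trees as true, except at one tree neighbor of each vertex with offset 1, where it is false. By the girth assumption, all coefficients involving latent atoms have their tree values.

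Let bit 1 mean that a right atom is false. Summing out the left atoms gives

$$f(k)=1+e^{h_L+J(\Delta-k)},\qquad W=\operatorname{diag}\bigl(e^{h_R+J(\Delta-2)},\,1\bigr),$$

as required.

**Case II: in every monomial, the supports pairwise intersect.**

We use worlds whose supports are vertices or edges of a bipartite graph. The supports in a monomial then have a common vertex. Either they all equal one edge, or their intersection is a single vertex, which we call the *center* of the monomial.

Consider an edge $xy$, and let $z$ be the Boolean vector of the atoms with support $\{x,y\}$. A *surrounding* $\sigma$ of $x$ is any finite set of atoms with supports $\{x\}$ or $\{x,y'\}$, where the $y'$ are fresh entities. Define surroundings $\sigma'$ of $y$ in the same way. The total coefficient of the monomials that meet $z$ is

$$E(\sigma,z,\sigma')=A(\sigma,z)+\psi(z)+A'(\sigma',z).$$

Here $A$ and $A'$ collect the monomials centered at $x$ and at $y$, so $A(\emptyset,\cdot)=A'(\emptyset,\cdot)=0$.

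The *interaction graph* of $E$ has as nodes the two variables $\sigma,\sigma'$ and the coordinates of $z$. Two nodes are adjacent if some mixed second difference of $E$ in these two variables is nonzero.

We check that $\sigma$ and $\sigma'$ are connected. Each $Q_i$ in the inversion is a quotient of a maximal pattern $P$. The supports of $P$ form a bipartite graph and pairwise intersect, so they form a star.

- If $P$ has two vertices, then $Q_i$ is itself a monomial. Its atoms with support $\{x,y\}$ are pairwise adjacent. They are adjacent to $\sigma$ if $Q_i$ has an atom with support $\{x\}$, and to $\sigma'$ if it has one with support $\{y\}$.
- Otherwise $P$ has at least two leaves. Say its center maps to $x$; the other case is symmetric. No atom is supported on a single leaf, so $Q_i$ has no atom with support $\{y\}$. Placing each leaf in turn at $y$ shows that every atom of $Q_i$ with support $\{x,y\}$ is adjacent to $\sigma$.

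Following $Q_1,\dots,Q_l$ therefore connects $\sigma$ to $\sigma'$.

**Claim.** *Some coordinates of $z$ can be fixed so that, on the remaining subcube, each of the maps $z\mapsto A(\cdot,z)$ and $z\mapsto A'(\cdot,z)$ takes exactly two values. If these values are labeled by bits $\eta(z)$ and $\eta'(z)$, the matrix*

$$\Lambda(i,j)=\sum_{\eta(z)=i,\ \eta'(z)=j}e^{\psi(z)}$$

*is nonsingular.*

The claim is proved in B.6. Choose $z^0,z^1$ in the subcube with $\eta(z^i)=i$. The function $\delta(\sigma)=A(\sigma,z^1)-A(\sigma,z^0)$ vanishes at $\emptyset$ but not everywhere. So there are surroundings $\sigma_0$ and $\sigma_1=\sigma_0\cup\{a\}$ with $\delta(\sigma_0)\ne\delta(\sigma_1)$.

Suppose $x$ carries $\sigma_\epsilon$, together with $j$ further edges in state $z^0$ and $k$ in state $z^1$. Let $\phi_\epsilon(j,k)$ be the total coefficient of the monomials centered at $x$. This is a polynomial in $j,k$, being a finite combination of products of binomial coefficients. There are two possibilities.

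- For some $\epsilon$, the second difference of $\phi_\epsilon$ in the direction $(-1,1)$ is a nonzero polynomial. Far along a positive ray on which its leading form is nonzero, it has constant sign on any bounded window. Hence there are $k_0\ge0$ and $\Delta\ge k_0+5$ for which $f(k)=\exp\phi_\epsilon(\Delta-k_0-k,\,k_0+k)$ is curved. We observe $a$ with value $\epsilon$.
- Otherwise, $\phi_\epsilon(\Delta-k,k)$ is affine in $k$ for both $\epsilon$. Its slope is a polynomial in $\Delta$ that equals $\delta(\sigma_\epsilon)$ at $\Delta=1$. Fix $\Delta\ge5$ at which the two slopes differ, put $k_0=0$, and leave $a$ latent. Summing out $a$ gives the curved sequence $f(k)=\sum_\epsilon\gamma_\epsilon\exp\phi_\epsilon(\Delta-k,k)$. Here $\gamma_\epsilon>0$ accounts for the single-edge monomials of $\sigma_\epsilon$.

Each vertex $v$ of $\Gamma$ becomes a copy of $x$ with this surrounding. It receives $\Delta-\deg v$ observed pendant edges, of which $k_0+o(v)$ are in state $z^1$ and the rest are in state $z^0$. Subdivide each edge of $\Gamma$ by a copy of $y$, equipped in the same way, with a curved sequence $g$. On both halves of the edge, let $z$ range over the subcube.

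The total coefficient centered at a vertex depends on each incident $z$ only through $\eta(z)$, or through $\eta'(z)$ at a copy of $y$. No monomial is centered at a pendant leaf. We obtain $\operatorname{Hol}(\Gamma)$ with $W=\Lambda[g]\Lambda^{\mathsf T}$.

In both cases, $c_\Gamma$ is the reciprocal of the weight of the all-false completion, which is a product over the gadgets. ∎

### B.4 Counting perfect matchings

Let $G$ be a graph with an even number of vertices and all degrees in $\{3,4\}$, and let $\operatorname{pm}(G)$ be its number of perfect matchings. Form $\Gamma(G;\ell,\ell_3,\ell_4)$ as follows. Replace each edge by a path with $\ell$ inner vertices. At each vertex of degree $d$, attach a pendant path with $\ell_d$ inner vertices. All leaves receive one offset $o$, chosen below, and all other offsets are 0.

**Lemma 7.** *The number $\operatorname{pm}(G)$ is a linear combination of polynomially many values $\operatorname{Hol}(\Gamma(G;\ell,\ell_3,\ell_4))$. The lengths are polynomially bounded and can be taken above any prescribed constant. The lengths and coefficients depend only on the degree sequence of $G$ and are computable in polynomial time.*

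*Proof.* The matrix $W[f]$ is positive and nonsingular. It has real eigenvalues $\theta_0>|\theta_1|>0$, with eigenvectors $p>0$ and $q$. A path with $\ell$ inner vertices contributes $(W[f])^\ell W$. This matrix is symmetric and nonsingular for every $\ell$, so it equals

$$c_0\theta_0^\ell\,pp^{\mathsf T}+c_1\theta_1^\ell\,qq^{\mathsf T},\qquad c_0c_1\ne0.$$

Since $[f]$ is nonsingular, we can choose $o$ with $q\cdot(f(o),f(o+1))\ne0$. Up to known nonzero factors, an edge of $G$ then contributes $pp^{\mathsf T}+\zeta qq^{\mathsf T}$, and a pendant path contributes $u_d=p+\tau_dq$. Different lengths give different values of $\zeta$ and of $\tau_d$.

Write $\langle v_1,\dots,v_j\rangle=\sum_{b\in\{0,1\}^j}f(|b|)\prod_iv_i(b_i)$, and let $p^i$ stand for $i$ copies of $p$. Up to a known factor, $\operatorname{Hol}$ equals

$$\Psi(\zeta,u_3,u_4)=\sum_{S\subseteq E(G)}\zeta^{|S|}\prod_v\bigl\langle q^{\deg_Sv},\,p^{\deg v-\deg_Sv},\,u_{\deg v}\bigr\rangle.$$

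Interpolation on a grid of lengths determines $\Psi$ as a polynomial in $\zeta,\tau_3,\tau_4$. Since $\Psi$ is homogeneous in each $u_d$, it is determined for arbitrary vectors $u_3,u_4$.

The operation $f(k)\mapsto p(0)f(k)+p(1)f(k+1)$ preserves strict monotonicity of the ratios, because each new ratio lies strictly between two consecutive old ones. The bilinear form $\langle p^{d-1},\cdot,\cdot\rangle$ is therefore nonsingular. Choose $u_d\ne0$ with $\langle p^d,u_d\rangle=0$. Then $\langle p^{d-1},q,u_d\rangle\ne0$.

With this choice, only sets $S$ that cover every vertex contribute. The coefficient of $\zeta^{|V(G)|/2}$ is thus a known nonzero multiple of $\operatorname{pm}(G)$. For rational $f$ and $W$, all arithmetic takes place in a fixed field of degree at most two over $\mathbb Q$. ∎

### B.5 The two lower bounds

**#P-hardness.** Counting perfect matchings in 3-regular bipartite graphs is #P-hard (Dagum & Luby, 1992). Lemmas 7, 6 and 5 reduce this problem to computing $Z$. By (1), $1/Z$ is a product of posteriors, obtained by observing the latent atoms one at a time.

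**Two equivalent graphs.** Take a connected cubic expander on $N$ vertices. Replace each vertex by a gadget with:

- four inner vertices, indexed by the even-weight vectors $s\in\{0,1\}^3$;
- two *ports* $(e,0),(e,1)$ for each incident edge $e$, where $s$ is adjacent to $(e,s_e)$;
- one further vertex adjacent to the four inner vertices.

For each edge of the expander, join the corresponding ports by two *links*. This gives $G$. Obtain $G'$ by crossing the two links of one edge $e_0$. Give a separate color to each inner quadruple, each pair of ports and each further vertex. All degrees are 3 or 4.

Cai et al. (1992) prove that Duplicator wins on these colored graphs with $\Omega(N)$ pebbles. The further vertices do not affect this, since each has its own color and is adjacent to a whole color class.

We have $\operatorname{pm}(G)\ne\operatorname{pm}(G')$, as in Dawar & Wilsenach (2020). Here is a short verification. Consider the tensor that counts the perfect matchings of a gadget after a subset of each pair of ports is deleted. It is invariant under swapping two of the pairs simultaneously. So it is the sum of a part that is even under all three swaps and a part that is odd under all three.

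The odd space of a pair is spanned by $\chi=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$. When one port of each pair remains, the gadget has 4 matchings if the remaining indices have even sum, and 2 otherwise. The odd part is therefore a nonzero multiple of $\chi^{\otimes3}$. Since the expander is connected, the total count is an all-even term plus a nonzero all-odd term. Crossing the links changes the sign of the second term only.

**Different partition functions.** By Lemmas 7 and 6, some common choice of lengths gives knowledge graphs with different values of $Z^\lambda$. We take these lengths above a large constant.

Call the two paths that replace the links of $e_0$ the *strands*. Suppose all latent atoms on the strands are observed false. The strands are then identical and fully observed, and one knowledge graph is obtained from the other by cutting both strands in the middle and reconnecting them crosswise. In corresponding completions, every entity has an isomorphic neighborhood of radius $r$. So corresponding completions have the same count vector.

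In particular, the two all-false completions have the same count vector. Lemma 5 now supplies a common padding $Y$ such that the padded graphs $\mathcal K,\mathcal K'$ have $N^{O(1)}$ entities and

$$Z(\mathcal K)\ne Z(\mathcal K'),\qquad Z(\mathcal K_{\rm cut})=Z(\mathcal K'_{\rm cut}),\tag{3}$$

where "cut" means that the latent atoms on the strands are observed false.

**Different posteriors.** Mark the four ports of $e_0$ in $G$, and mark Duplicator's responses in $G'$. This costs four pebbles. Use the marks to list the latent atoms on the strands in the same order in $\mathcal K$ and $\mathcal K'$, and observe them false one at a time. By (1), the products of the successive posteriors are $Z(\mathcal K_{\rm cut})/Z(\mathcal K)$ and $Z(\mathcal K'_{\rm cut})/Z(\mathcal K')$. By (3), the posteriors differ at some step.

At that step, both queries arise from the marked graphs by the same construction. Each entity is an index attached to a vertex, to an edge oriented by its end colors, or to nothing (for $K$ and the padding). The status of an atom, and the identity of the query, depend only on these indices and on the colors, marks and incidences of the underlying objects.

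Duplicator can therefore simulate one pebble on an entity by two pebbles on the graph. Two successive moves give a bijection of ordered pairs that preserves vertices and edges, and hence a bijection of entities. The two queries are thus $\equiv_k$-equivalent for $k=\Omega(N)$. Taking $N=O(k)$ proves part (b). ∎

### B.6 Proof of the claim

Choose a minimal subcube on which $\sigma$ and $\sigma'$ remain connected in the interaction graph. They are not adjacent. Take a shortest path $\sigma=u_0,u_1,\dots,u_l,u_{l+1}=\sigma'$.

**Layers.** Let $v$ be a free coordinate off the path. By minimality, each value of $v$ destroys some edge of the path. No edge is destroyed by both values. If exactly one value destroys an edge, a third mixed difference is nonzero, so $v$ is adjacent to both ends of that edge.

Since the path is shortest, the neighbors of $v$ on it lie among three consecutive nodes. Hence there is an $i$ such that one value of $v$ destroys $u_{i-1}u_i$ and the other destroys $u_iu_{i+1}$. Replacing $u_i$ by $v$ gives another shortest path.

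The free coordinates therefore fall into layers $B_1,\dots,B_l$ by their distance from $\sigma$. By repeated replacement, any choice of one node from each layer gives a shortest path. Put $B_0=\{\sigma\}$ and $B_{l+1}=\{\sigma'\}$, and let $z_i$ be the assignment to $B_i$. Expand $E$ in mixed differences about a base point. Only cliques of the interaction graph contribute, so

$$E=\sum_{i=0}^lE_i(z_i,z_{i+1}).$$

Take distinct $u,v\in B_i$, and any $u^-\in B_{i-1}$ and $u^+\in B_{i+1}$. Opposite values of $v$ destroy $u^-u$ and $uu^+$. The first value does not depend on $u^+$, and the second does not depend on $u^-$. So neither depends on either choice. Write $b(u,v)$ for the value that destroys $uu^+$.

**Two values on each side of a layer.** Let $\eta_i(z_i)$ be the function $E_{i-1}(\cdot,z_i)$ modulo additive constants. Let $\eta_i'(z_i)$ be $E_i(z_i,\cdot)$ modulo additive constants. In each direction $u\in B_i$, the map $\eta_i$ changes along exactly one edge of the cube $\{0,1\}^{B_i}$, namely the edge on which every other coordinate $v$ equals $b(u,v)$. The map $\eta_i'$ changes exactly along the antipodal edges.

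A map on a cube that changes along exactly one edge in each direction is constant outside a single point. This is clear in dimension one. In higher dimension, a square cannot contain exactly one changing edge, so the changing edges pairwise meet. The cube has no triangles, so they share a vertex, and the cube remains connected when that vertex is removed.

Thus there is a point $b_i$, with antipode $\bar b_i$, such that $\eta_i$ records exactly whether $z_i=b_i$, and $\eta_i'$ records exactly whether $z_i=\bar b_i$. Since $A(\emptyset,\cdot)=A'(\emptyset,\cdot)=0$, the first assertion of the claim holds with $\eta=\mathbf 1[z_1=b_1]$ and $\eta'=\mathbf 1[z_l=\bar b_l]$.

**Nonsingularity.** The description above gives

$$\psi(z)=\sum_{i=1}^l\psi_i(z_i)+\sum_{i=1}^{l-1}J_i\,\mathbf 1[z_i=\bar b_i]\,\mathbf 1[z_{i+1}=b_{i+1}],\qquad J_i\ne0.$$

Let $\Lambda_i(s,s')$ be the sum of $e^{\psi_i(z_i)}$ over the $z_i$ with $\mathbf 1[z_i=b_i]=s$ and $\mathbf 1[z_i=\bar b_i]=s'$. Its off-diagonal entries are positive and $\Lambda_i(1,1)=0$, so it is nonsingular. Finally,

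$$\Lambda=\Lambda_1\begin{pmatrix}1&1\\1&e^{J_1}\end{pmatrix}\Lambda_2\cdots\begin{pmatrix}1&1\\1&e^{J_{l-1}}\end{pmatrix}\Lambda_l$$

is a product of nonsingular matrices. ∎

## C Proof of Corollary 3

In the empty context, $\{\mathtt{Smoke}(x),\mathtt{Friend}(x,y),\mathtt{Smoke}(y)\}$ is an inversion, and Case I of Lemma 6 applies to it. Appendix B therefore gives two $\equiv_k$-equivalent queries of the form $\mathtt{Smoke}(c)$, with all friendships observed, whose log-odds $\omega,\omega'$ differ.

In each graph, glue $j$ copies together at the queried entity, and observe all friendships between different copies as false. The log-odds become $j\omega$ and $j\omega'$.

Let $w$ be the weight of the rule. A new observed smoker $d$ whose only friendship is $\mathtt{Friend}(d,c)$ adds $w$ to the log-odds. A new observed nonsmoker $d$ whose only friendship is $\mathtt{Friend}(c,d)$ adds $-w$. Add the same such entities to both graphs, so that the midpoint of the two log-odds lies within $|w|$ of zero. As $j\to\infty$, one posterior tends to 0 and the other to 1. Duplicator preserves the equivalence by playing separately in each copy and fixing the new entities. ∎
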